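# Kernel Support Vector Machines with the $\ell_0$-Norm Hinge Loss Have Few Support Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** On noisy data, a kernel support vector machine (SVM) with a standard convex loss keeps a fixed fraction of its $m$ training samples as support vectors. The kernel SVM with the $\ell_0$-norm hinge loss ($\ell_0$-KSVM) keeps far fewer in experiments. We prove bounds that explain this and hold at once for all labelings and all local minimizers of norm at most $R$. First, for the Gaussian and other analytic kernels, and inputs of bounded density in a $d$-dimensional cube, there are $O((\log 2R\cdot\log m)^d)$ support vectors. Second, for an arbitrary kernel and arbitrary inputs, a random perturbation of size $\sigma$ of the margins bounds their number by a log-determinant of the kernel matrix. This gives $O(R\sqrt{m/\sigma})$ for every bounded kernel and smaller orders under eigenvalue decay, and these orders are attained. Lastly, the Gaussian $\ell_0$-KSVM reaches the minimax classification rate with the fewest support vectors that any kernel classifier can use, both up to logarithmic factors. A local minimizer with these properties is computed by least squares and two convex quadratic programs.

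## 1 Introduction

A kernel SVM [1] stores only part of its training set, the support vectors, and their number determines the cost of each prediction. Let $\{(x_i,y_i):i\in\mathbb N_m\}\subseteq X\times\{-1,1\}$ be the training data, where $\mathbb N_m:=\{1,\dots,m\}$ and $m\ge3$. Let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be a kernel with feature space $\mathcal F$, scaled so that $K(x,x)\le1$. Given a loss $\ell$ and $C>0$, the SVM selects $h(x)=\langle w,\phi(x)\rangle+b$ by minimizing
$$\tfrac12\|w\|^2+C\sum_{i=1}^m\ell\big(1-y_ih(x_i)\big).$$

With the usual convex losses, the storage saved on noisy data is only a constant factor. Steinwart proved that the number of support vectors grows linearly in $m$ [2], and that for the hinge loss and the Gaussian kernel their fraction tends to twice the Bayes risk [3]. Bartlett and Tewari [4] found the limiting fraction for a family of convex losses. Editing the data [5] and using the ramp loss [6] were proposed as remedies and tested experimentally. One can also replace a trained classifier by a sparse approximation with a smaller margin [7]. Our concern is whether the exact solutions of an SVM can be sparse by themselves.

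The $\ell_0$-norm hinge loss $\ell_{0/1}(t)$ equals $1$ for $t>0$ and $0$ otherwise. We consider
$$\min_{w\in\mathcal F,\ b\in\mathbb R}\ \tfrac12\|w\|^2+C\sum_{i=1}^m\ell_{0/1}\big(\theta_i-y_ih(x_i)\big),\qquad\theta_i\in[1,2].\tag{1.1}$$
With *unit margins* $\theta_i=1$ this is the $\ell_0$-KSVM. We call the margins *$\sigma$-perturbed* if they are independent of each other and of the data and have densities at most $1/\sigma$. An example is the uniform distribution on $[1,1+\sigma]$.

Brooks [8] proved consistency of the $\ell_0$-KSVM. Wang et al. [9], Liu et al. [10], and Lin, Yao and Liu [11] developed optimality conditions and ADMM algorithms. They showed that all support vectors lie on the surfaces $h=\pm1$, and observed that they are few. In one noisy experiment of [11] there are 18, against 179 for the hinge loss. Zhang, Xiu and Qi [12] recently gave a duality theory for this loss. To our knowledge, no sublinear bound on the number of support vectors has been proved for an infinite-dimensional kernel. Their location on $h=\pm1$ does not suffice for one (Proposition 3.4).

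We prove the bounds below. Each holds with high probability, simultaneously for all labelings, all $C$, and all local minimizers with $\|w\|\le R$.

| Kernel | Inputs | Margins | Order of the bound |
|---|---|---|---|
| analytic | bounded density on $[0,1]^d$ | unit | $(\log 2R\cdot\log m)^d$ |
| any | any | perturbed | $R\sqrt{m/\sigma}$ |
| eigenvalues $O(mj^{-\nu})$ | any | perturbed | $(mR^2/\sigma)^{1/(1+\nu)}$ |
| Gaussian | any in $[0,1]^d$ | perturbed | $\Big(\frac{\log(mR/\sigma)}{\log\log(mR/\sigma)}\Big)^d$ |

The last three orders are optimal. We then show that this sparsity is compatible with Bayes consistency and with minimax rates.

Several of the ideas have precedents. Steinwart [3] used that level sets of analytic functions are null sets, and our first bound relies on a quantitative form of this fact. Perturbing the data is the method of smoothed analysis [13]. The closest results concern the maximum likelihood estimator of a Gaussian mixture, which solves a convex problem and has polylogarithmically many atoms [14], [15]. In that setting, Jiang [16] showed that a small random perturbation ties the exact support size to an effective dimension. Our problem can have a very large number of local minimizers, and we must control all of them.

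Section 2 describes the local minimizers. Section 3 proves the sparsity bounds, and Section 4 treats accuracy. Section 5 gives the algorithm, and Section 6 concludes. Three proofs are deferred to the appendices. The letter $c$ denotes positive constants that may change from line to line.

## 2 Local minimizers and support vectors

For $I\subseteq\mathbb N_m$, consider the hard-margin problem
$$\min_{w,b}\ \tfrac12\|w\|^2\quad\text{s.t.}\quad y_ih(x_i)\ge\theta_i,\quad i\in I.\tag{2.1}$$
It reduces to a finite-dimensional convex quadratic program, so it has a solution whenever it is feasible. Put $I(h):=\{i:y_ih(x_i)\ge\theta_i\}$. The following characterization is proved in [12] for the linear kernel; see also [11].

**Lemma 2.1.** *A point $(w,b)$ is a local minimizer of (1.1) if and only if it solves (2.1) for some $I$, and then it does so for $I=I(h)$. Global minimizers exist. They satisfy $\|w\|^2\le Cm$ and $|I(h)|\ge m/2$.*

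*Proof.* A solution for $I$ is also a solution for $I(h)\supseteq I$. Near $(w,b)$, violated constraints remain violated. So the objective of (1.1) is locally $\frac12\|w\|^2$ plus a constant on the feasible set for $I(h)$, and is at least $C$ more than this expression elsewhere. The equivalence follows by convexity.

The best solution of (2.1) over the finitely many $I$ is a global minimizer. One of the constants $h=\pm2$ has objective at most $Cm/2$, which gives both bounds. $\square$

Hence each local minimizer has Karush–Kuhn–Tucker (KKT) multipliers $\alpha_i\ge0$ with
$$w=\sum_i\alpha_iy_i\phi(x_i),\qquad\sum_i\alpha_iy_i=0,\qquad y_ih(x_i)=\theta_i\ \text{ if }\alpha_i>0.\tag{2.2}$$
Its *support vectors* are indexed by $S:=\{i:\alpha_i>0\}$. Taking the inner product of the first equation with $w$ gives
$$\sum_i\alpha_i\le\sum_i\alpha_i\theta_i=\|w\|^2.\tag{2.3}$$

Suppose that $T$ contains both labels and (2.1) is feasible for $I=T$. Then $w$ is unique and nonzero, and both classes have an active constraint, so $b$ is unique too. We denote the solution by $h_T$, with parameters $(w_T,b_T)$. It depends only on $(x_i,y_i,\theta_i)_{i\in T}$. By (2.2) and (2.3), a local minimizer either is constant with $S=\emptyset$ or equals $h_S$.

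**Definition 2.2.** For $R\ge1$, let $\mathrm{NSV}(R)$ be the largest $|S|$ over all labelings $y\in\{-1,1\}^m$, all local minimizers of (1.1) with $\|w\|\le R$, and all multipliers satisfying (2.2).

This number depends on the inputs and the margins, but not on $C$.

**Remark 2.3.** The ADMM of [11] seeks proximal stationary points with a parameter $\gamma>0$. It is shown there that these are local minimizers with $\alpha_i\le\sqrt{2C/\gamma}$. By (2.3) they satisfy $\|w\|^2\le m\sqrt{2C/\gamma}$, so our bounds cover all of them.

## 3 Sparsity of $\ell_0$-KSVM

Write $Q:=[0,1]^d$, $f_w:=\langle w,\phi(\cdot)\rangle$ and $\mathbf K:=[K(x_i,x_j)]_{i,j\in\mathbb N_m}$.

### 3.1 Analytic kernels and unit margins

**Definition 3.1.** The kernel $K$ is *analytic on $Q$* if there are $r_0,A_0>0$ such that every $f_w$ extends holomorphically to $Q_{r_0}:=\{z\in\mathbb C^d:\operatorname{dist}(z,Q)<r_0\}$, with $|f_w|\le A_0\|w\|$ there.

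By the Cauchy–Schwarz inequality, this holds for every translation-invariant kernel whose Bochner measure has an exponential moment. Examples are the Gaussian kernel $e^{-\rho\|x-x'\|^2}$ and the inverse multiquadric kernels.

We need a Cartan-type estimate (compare [17]), which is proved in Appendix A.

**Lemma 3.2.** *Let $g$ be holomorphic on $Q_{r_0}$ with $|g|\le M$, where $M\ge3$. Suppose that $|g(x_0)|\ge1$ for some $x_0\in Q$. Then, with $c=c(d,r_0)$,*
$$\operatorname{vol}\{x\in Q:|g(x)|\le\tau\}\le c\log M\cdot\tau^{1/(c\log M)},\qquad0<\tau<1.$$

**Theorem 3.3.** *Let $K$ be analytic on $Q$ and let $\theta_i=1$ for all $i$. Let $x_1,\dots,x_m\in Q$ be independent, with densities at most $B$. Then, with probability at least $1-\delta$,*
$$\mathrm{NSV}(R)\le c\big(\log(2R)\log(mB)\big)^d+\log(1/\delta),$$
*where $c$ depends only on $d$, $r_0$ and $A_0$.*

*Proof.* We show that a few support vectors confine all the others to a set of very small volume.

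*Step 1.* Divide $Q$ into a fixed number of cubes that are small compared with $r_0$. Let $V$ consist of the functions that on each cube are polynomials of degree less than $n$ in each variable. Then $N:=\dim V\le cn^d$. By Cauchy's estimates, every $f_u$ with $\|u\|\le1$ is uniformly within $c2^{-n}$ of an element of $V$.

*Step 2.* Let $h$ be a local minimizer with $0<\|w\|\le R$, and let $p_1,\dots,p_N$ be a basis of $V$. Apply Carathéodory's theorem for cones to
$$\sum_{i\in S}\alpha_i\big(1,\ y_i,\ y_ip_1(x_i),\dots,y_ip_N(x_i)\big)\in\mathbb R^{N+2}.$$
It gives weights $\alpha'_i\ge0$ that produce the same vector and are supported on some $T\subseteq S$ with $|T|\le N+2$. The first two coordinates show that $T$ contains both labels.

Put $w':=\sum_i\alpha'_iy_i\phi(x_i)$. For $\|u\|\le1$ and any $p\in V$,
$$\langle u,w-w'\rangle=\sum_i(\alpha_i-\alpha'_i)\,y_i\,(f_u-p)(x_i).$$
Step 1 and (2.3) therefore give $\|w-w'\|\le cR^22^{-n}$.

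Since $(w,b)$ is feasible for $T$, we have $\|w_T\|\le R$ and $\langle w_T,w-w_T\rangle\ge0$. Since $\sum_i\alpha'_iy_i=0$, we also have
$$\langle w',w_T-w\rangle=\sum_{i\in T}\alpha'_i\big(y_ih_T(x_i)-1\big)\ge0.$$
Adding the last two inequalities yields $\|w_T-w\|^2\le\langle w'-w,w_T-w\rangle$. Hence $\|w_T-w\|\le\|w'-w\|$.

At an active constraint of $h_T$, the functions $h$ and $h_T$ agree, so $|b-b_T|\le\|w_T-w\|$. Thus $\sup_Q|h-h_T|\le\tau:=cR^22^{-n}$, and every support vector of $h$ lies in
$$Z_T:=\big\{x\in Q:\ \big||h_T(x)|-1\big|\le\tau\big\}.$$

*Step 3.* Put $\Lambda:=\log(2R)$. We may assume $\Lambda\le m$, since otherwise the theorem is trivial. Fix $T$ with $|T|\le N+2$ and labels on $T$, and condition on $(x_i)_{i\in T}$. Set $Z_T:=\emptyset$ unless $h_T$ exists and $\|w_T\|\le R$.

The function $h_T$ takes both values $\pm1$ on $Q$, so $|b_T|\le1+R$. Lemma 3.2 therefore applies to $h_T-1$ and to $h_T+1$, with $M=3+(1+A_0)R$. Choose $n=\lceil c'\Lambda\log(mB)\rceil$ with $c'$ large. Then $B\operatorname{vol}(Z_T)\le1/(3m^2)$.

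The other inputs are independent of $Z_T$. So the probability that at least $j$ of them lie in $Z_T$ is at most $m^j(3m^2)^{-j}=(3m)^{-j}$. There are at most $(3m)^{N+2}$ labelled sets $T$. Take $j=N+2+\lceil\log(1/\delta)\rceil$. With probability at least $1-\delta$, we obtain $\mathrm{NSV}(R)\le2N+4+\log(1/\delta)$. $\square$

The inputs need not be identically distributed. The theorem therefore covers an arbitrary data set after an inverse-polynomial random perturbation within $Q$. Some condition on the kernel is necessary, however.

**Proposition 3.4.** *Let $K(x,x')=e^{-|x-x'|}$ on $\mathbb R$, with distinct inputs and unit margins. Every local minimizer with $w\ne0$ has $S=I(h)$. In particular, a nonconstant global minimizer has at least $m/2$ support vectors.*

*Proof.* Order the points of $I(h)$. Put $r_i=e^{-(x_{i+1}-x_i)}$ for consecutive points, and $r_i=0$ beyond the two ends. The inverse $W$ of their kernel matrix is tridiagonal. Its off-diagonal entries are $-r_i/(1-r_i^2)$, and its row sums are
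$$1-\frac{r_{i-1}}{1+r_{i-1}}-\frac{r_i}{1+r_i}>0.$$
Both labels occur, so $b:=\mathbf 1^\top Wy/\mathbf 1^\top W\mathbf 1$ lies in $(-1,1)$. The vector $v:=W(y-b\mathbf 1)$ satisfies $\mathbf 1^\top v=0$ and $y_iv_i\ge(1-y_ib)(W\mathbf 1)_i>0$. So $\alpha_i=y_iv_i$ are the unique multipliers of (2.1) for $I(h)$. $\square$

### 3.2 Arbitrary kernels and perturbed margins

A perturbation of the margins removes this degeneracy for every kernel. The reason is that (2.3) confines the multipliers to a simplex, whose image under a kernel matrix has very small volume.

**Theorem 3.5.** *Let the kernel and the inputs be arbitrary, and let the margins be $\sigma$-perturbed. For every integer $s\ge1$ and every $t\ge2eR^2/(\sigma s)$,*
$$\Pr\big[\mathrm{NSV}(R)>s\big]\le m^2\Big(\frac{2eR^2}{\sigma st}\Big)^s\det(\mathbb I+t\mathbf K).\tag{3.1}$$
*In particular, $\mathrm{NSV}(R)\le s$ with probability at least $1-\delta$ whenever*
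$$s\ge\log\det\Big(\mathbb I+\frac{15R^2}{\sigma s}\mathbf K\Big)+\log\frac{m^2}{\delta}.\tag{3.2}$$

*Proof.* Fix a set $S$ of size $n+1\ge2$, labels on $S$, and an index $j\in S$. For $i\in S':=S\setminus\{j\}$, put $\psi_i:=\phi(x_i)-\phi(x_j)$. Let $\mathbf G$ be the Gram matrix of these $n$ vectors.

Suppose that $S$ indexes the support vectors of a local minimizer with $\|w\|\le R$. Put $v:=(y_i\alpha_i)_{i\in S'}$. By (2.2), $w=\sum_{i\in S'}v_i\psi_i$, and therefore
$$(y_i\theta_i-y_j\theta_j)_{i\in S'}=\mathbf Gv.$$
By (2.3), $v$ lies in a fixed simplex of volume $R^{2n}/n!$. Given $\theta_j$, the left side has density at most $\sigma^{-n}$. So the event has probability at most
$$\frac{(R^2/\sigma)^n}{n!}\det\mathbf G.$$
This includes the case of singular $\mathbf G$.

The exterior product $\bigwedge_{i\in S'}\psi_i$ is a signed sum of the $n+1$ products $\bigwedge_{i\in S\setminus\{l\}}\phi(x_i)$, $l\in S$. By the Cauchy–Schwarz inequality,
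$$\det\mathbf G\le(n+1)\sum_{l\in S}\det\mathbf K_{S\setminus\{l\}}.$$

Let $E_n$ be the sum of the principal $n\times n$ minors of $\mathbf K$. Each minor occurs for $m-n$ sets $S$, and each $S$ has $2^{n+1}$ labelings. Since $2(n+1)(m-n)\le m^2$, a union bound gives
$$\Pr\big[\mathrm{NSV}(R)>s\big]\le m^2\sum_{n\ge s}\frac{a^n}{n!}E_n,\qquad a:=\frac{2R^2}{\sigma}.$$
For $n\ge s$ we have $a^n/n!\le(ea/s)^n\le(ea/(st))^st^n$. Moreover $\sum_{n\ge0}t^nE_n=\det(\mathbb I+t\mathbf K)$. This proves (3.1). For the last claim, take $t=15R^2/(\sigma s)$ and use $2e^2<15$. $\square$

**Corollary 3.6.** *For $\sigma$-perturbed margins, each of the following holds with probability at least $1-\delta$.*

*(i) For every kernel and all inputs,*
$$\mathrm{NSV}(R)\le4R\sqrt{m/\sigma}+\log(m^2/\delta)+1.$$

*(ii) If the eigenvalues of $\mathbf K$ satisfy $\lambda_j\le Amj^{-\nu}$ with $\nu>1$, then*
$$\mathrm{NSV}(R)\le c_\nu(AmR^2/\sigma)^{1/(1+\nu)}+\log(m^2/\delta)+1.$$

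*(iii) For the kernel $e^{-\rho\|x-x'\|^2}$ and any inputs in $Q$,*
$$\mathrm{NSV}(R)\le2\big(\lceil\sqrt{\rho d}\,\rceil\,n\big)^d,$$
*where $n$ is the least integer with $n!\ge44m^4R^4/(\sigma^2\delta)$.*

*Proof.* For (i), use $\log\det(\mathbb I+t\mathbf K)\le tm$ in (3.2). For (ii), use
$$\log\det(\mathbb I+t\mathbf K)\le(tAm)^{1/\nu}\int_0^\infty\log(1+u^{-\nu})\,du.$$

For (iii), divide $Q$ into $\lceil\sqrt{\rho d}\,\rceil^d$ equal cubes. On a cube with center $z$ we have $2\rho\|x-z\|^2\le1$, and the kernel has the feature map
$$x\mapsto e^{-\rho\|x-z\|^2}\bigoplus_{j\ge0}\sqrt{(2\rho)^j/j!}\;(x-z)^{\otimes j}.$$
The terms with $j<n$ lie in a space of dimension at most $n^d$. The remaining terms have total squared norm at most $1/n!$. So all $\phi(x_i)$ are within squared distance $1/n!$ of one subspace of dimension at most $N:=(\lceil\sqrt{\rho d}\,\rceil n)^d$.

Projecting on this subspace and its complement gives $\mathbf K=\mathbf K_1+\mathbf K_2$. Both terms are positive semidefinite, $\operatorname{rank}\mathbf K_1\le N$, and $\operatorname{tr}\mathbf K_2\le m/n!$. For $t=n!/m$,
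$$\det(\mathbb I+t\mathbf K)\le\det(\mathbb I+t\mathbf K_1)\,e^{t\operatorname{tr}\mathbf K_2}\le e\,(2\,n!)^N.$$
With $s=2N$, the right side of (3.1) is at most $em^2\big(16R^4m^2/(\sigma^2n!)\big)^N\le\delta$. $\square$

### 3.3 Sharpness

The following examples are proved in Appendix B.

**Proposition 3.7.** *(i) Let $\nu\ge1$, let $k$ be even with $9\le R^2\le2k$, and let $m=kn>40\sigma k^{1+\nu}/R^2$ for an integer $n\ge2$. Let the margins be uniform on $[1,1+\sigma]$, and let $C>R^2$. There is a data set with $\lambda_j\le mj^{-\nu}$ such that, with probability at least $1-e^{-k/8}$, the global minimizer has $\|w\|\le R$ and at least $k/4$ support vectors.*

*(ii) Let $K$ be the Gaussian kernel with $\rho=1$, let the inputs be independent and uniform on $Q$, and let $\theta_i\in[1,1+1/m]$. Then $\mathrm{NSV}(m)\ge c(\log m/\log\log m)^d$ with probability tending to one.*

Part (i) matches Corollary 3.6(i) when $\nu=1$, and Corollary 3.6(ii) when $\nu>1$. Part (ii) matches Corollary 3.6(iii). It also shows that for unit margins and $R=m$, the true exponent of $\log m$ lies between $d$ and the $2d$ given by Theorem 3.3.

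## 4 Accuracy of $\ell_0$-KSVM

From now on, the samples are independent with law $P$, and $P_m$ is their empirical measure. We write $Pf$ for an expectation and set $\operatorname{sgn}0=1$. Put $\eta(x):=\mathbb E[y\mid x]$ and $L(h):=P(y\ne\operatorname{sgn}h(x))$. The Bayes risk is $L^*:=L(\eta)$, and the excess risk is
$$\mathcal E(h):=L(h)-L^*=P\big(|\eta|\,\mathbf 1\{\operatorname{sgn}h\ne\operatorname{sgn}\eta\}\big).$$

Let $\mathcal H_s$ consist of the constants and all $h_T$ with $|T|\le s$, for arbitrary labels on $T$. We use the standard compression argument [18].

**Lemma 4.1.** *Let $1\le s\le m/2$ and $\Delta:=\frac sm\log\frac{2em}s$. Let $\ell_h(x,y)\in[-1,1]$ be a fixed measurable function of $(\operatorname{sgn}h(x),x,y)$. With probability at least $1-m^{-2}$,*
$$P\ell_h\le P_m\ell_h+c\sqrt{\Delta\,P\ell_h^2}+c\Delta\qquad\text{for all }h\in\mathcal H_s.$$

*Proof.* The labelled sets $T$ and the two constant signs number at most $(2em/s)^s$. For each of them, condition on the margins and on the samples in $T$, and apply Bernstein's inequality to the other samples. Including $T$ changes the average by at most $2s/m$. A union bound completes the proof. $\square$

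### 4.1 Consistency and label noise

A continuous kernel on a compact metric space $X$ is *universal* if the functions $f_w$ are uniformly dense in the continuous functions on $X$.

**Theorem 4.2.** *Let $K$ be universal and let $C=C_m$ with $mC_m\to\infty$. Assume one of the following.*

*(a) The margins are unit, $K$ is analytic on $X=Q$, the inputs have a bounded density, and $C_m\le m^{O(1)}$. Put $s_m=(\log m)^{2d}$.*

*(b) The margins are $\sigma_m$-perturbed and $C_m/\sigma_m\to0$. Put $s_m=m\sqrt{C_m/\sigma_m}$.*

*(c) The margins are $\sigma_m$-perturbed, $K$ is Gaussian on $X=Q$, and $C_m/\sigma_m\le m^{O(1)}$. Put $s_m=(\log m/\log\log m)^d$.*

*Let an adversary flip at most $rm$ labels, where $r\ge0$, and let $h_m$ be any global minimizer for the resulting data. Almost surely, $h_m$ has $O(s_m)=o(m)$ support vectors and*
$$\limsup_{m\to\infty}L(h_m)\le L^*+2r.$$

*Proof.* Apply Theorem 3.3 or Corollary 3.6 with $R^2=mC_m$ and $\delta=m^{-2}$. The Borel–Cantelli lemma gives the first claim. Lemma 4.1 then gives, almost surely,
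$$L(h_m)\le P_m(y\ne\operatorname{sgn}h_m)+o(1),$$
where $P_m$ refers to the original labels.

Fix $\epsilon>0$. By Lusin's theorem and universality, some $f_u$ is within $1$ of $3\operatorname{sgn}\eta$ outside a set of probability $\epsilon$. Hence $P(yf_u<2)\le L^*+\epsilon$. Comparing the objectives of $h_m$ and $f_u$ gives
$$P_m(y\ne\operatorname{sgn}h_m)\le P_m(yf_u<2)+2r+\frac{\|u\|^2}{2mC_m}.$$
Let $m\to\infty$ and then $\epsilon\to0$. $\square$

In (b) and (c), nothing is assumed about $P$.

### 4.2 Optimal rates with optimal sparsity

Fix $\beta>0$, $q\ge0$ and $A\ge1$. Let $\mathcal P$ be the class of laws on $Q\times\{-1,1\}$ with two properties. First, $\eta$ extends to $\mathbb R^d$ with $\beta$-Hölder norm at most $A$. Second, $P(|\eta|\le t)\le At^q$ for all $t>0$. Constants may now depend on $d,\beta,q,A$, and $m$ is assumed sufficiently large. Put
$$D:=\big\lceil m^{1/(\beta(2+q)+d)}\big\rceil,\qquad\varepsilon:=D^{-\beta},\qquad\text{so that}\quad D^d/m\asymp\varepsilon^{2+q}.$$

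We use the Gaussian kernel, with $\mathcal F$ its reproducing kernel Hilbert space, in either of two settings.

- **(U)** The margins are unit, the input density is at most $A$, $\rho=1$, and $G:=m^D$.
- **(P)** The margins are $(1/m)$-perturbed, the input law is arbitrary, $\rho=D^2$, and $G:=m$.

In both settings, let $C:=(mG/\varepsilon)^2$.

**Lemma 4.3.** *There is $g\in\mathcal F$ with $\|g\|\le G$ and $\sup_Q|g-\eta|\le c_1\varepsilon$.*

*Proof.* In (U), Jackson's theorem gives a polynomial $p$ of degree $D$ within $c\varepsilon$ of $e^{\|x\|^2}\eta$ on $Q$. Since $p$ is bounded on $Q$, its coefficients have absolute sum at most $e^{cD}$. Each function $e^{-\|x\|^2}x^\mu$ with $|\mu|\le D$ has norm $(\mu!/2^{|\mu|})^{1/2}\le\sqrt{D!}$. So $g=e^{-\|x\|^2}p$ has norm at most $e^{cD}\sqrt{D!}\le m^D$.

In (P) we argue as in [19]. Cut $\eta$ off smoothly outside $Q$ and convolve it with $D^d\psi(D\,\cdot)$, where $\widehat\psi$ is smooth, even, compactly supported and equal to $1$ near $0$. The result $g$ is within $cD^{-\beta}$ of $\eta$ on $Q$, and
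$$\|g\|^2\le cD^d\int|\widehat g(\xi)|^2e^{\|\xi\|^2/(4D^2)}\,d\xi\le cD^d\le m^2.\qquad\square$$

**Theorem 4.4.** *Let $P\in\mathcal P$, in setting (U) or (P). With probability at least $1-3m^{-2}$, every global minimizer $h$ of (1.1) satisfies*
$$|S|\le c\,m^{\frac d{\beta(2+q)+d}}(\log m)^{2d},\qquad\mathcal E(h)\le c\,m^{-\frac{\beta(1+q)}{\beta(2+q)+d}}(\log m)^{2d+1}.\tag{4.1}$$

*Proof.* By Theorem 3.3 in (U) and Corollary 3.6(iii) in (P), with probability at least $1-m^{-2}$,
$$\mathrm{NSV}(\sqrt{Cm})\le s:=\lceil cD^d(\log m)^{2d}\rceil.\tag{4.2}$$
This is the first bound. It also gives $h\in\mathcal H_s$, with $\Delta\le c\varepsilon^{2+q}(\log m)^{2d+1}$.

Put $f:=(4m/\varepsilon)(g+u)$, with $g$ from Lemma 4.3 and $u\in[0,\varepsilon]$. By averaging over $u$, we can fix $u$ so that $P(|f|<2)\le1/m$. The weight vector of $f$ has squared norm at most $16C$. Comparing objectives gives
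$$P_m(y\ne\operatorname{sgn}h)\le P_m(yf<2)+8/m.$$

The function $\ell':=\mathbf 1\{yf<2\}-\mathbf 1\{y\ne\operatorname{sgn}\eta\}$ vanishes where $|\eta|>(c_1+2)\varepsilon$. Where $|f|\ge2$, its conditional mean is at most $|\eta|$. Hence $P\ell'^2\le c\varepsilon^q$ and $P\ell'\le c\varepsilon^{1+q}+1/m$. By Bernstein's inequality, $P_m\ell'\le c\varepsilon^{1+q}\log m$ with probability at least $1-m^{-2}$.

Now let $\ell_h:=\mathbf 1\{y\ne\operatorname{sgn}h\}-\mathbf 1\{y\ne\operatorname{sgn}\eta\}$. Then $P\ell_h=\mathcal E(h)$ and $P_m\ell_h\le P_m\ell'+8/m$. Splitting according to whether $|\eta|\le\varepsilon$ gives $P\ell_h^2\le A\varepsilon^q+\mathcal E(h)/\varepsilon$. By Lemma 4.1,
$$\mathcal E(h)\le c\varepsilon^{1+q}\log m+c\sqrt{(\Delta/\varepsilon)\big(A\varepsilon^{1+q}+\mathcal E(h)\big)}+c\Delta.$$
It follows that $\mathcal E(h)\le c\varepsilon^{1+q}\log m+c\Delta/\varepsilon$, which is the second bound. $\square$

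Neither power of $m$ in (4.1) can be improved. The risk exponent is that of Audibert and Tsybakov [20], and Appendix C adapts their construction to prove both lower bounds.

**Proposition 4.5.** *Let $A$ be sufficiently large in terms of $d$ and $\beta$. Take the supremum of $\mathbb E\,\mathcal E(h)$ over all $P\in\mathcal P$ with input density at most $A$.*

*(i) For every learning rule, the supremum is at least $c\,m^{-\beta(1+q)/(\beta(2+q)+d)}$.*

*(ii) Fix any kernel and $1\le s\le m$. For every rule that outputs $h=b+\sum_{i\in S}v_iK(x_i,\cdot)$ with $|S|\le s$, the supremum is at least $c\,(s\log m)^{-\beta(1+q)/d}$.*

## 5 An algorithm

Sparsity already limits the cost of global optimization, since it suffices to compare the constants $\pm2$ and the $h_T$ with $|T|\le s$. This takes $2^{o(m)}$ quadratic programs in case (b) of Theorem 4.2, and quasi-polynomially many in cases (a) and (c).

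Because our bounds cover all local minimizers, much less is needed to achieve (4.1). The following algorithm edits the data, in the spirit of [5], and then solves a hard-margin problem. Let $N_0$ be the dimension of the space of polynomials of degree at most $\beta$. The constant $c_1$ of Lemma 4.3 is enlarged if necessary, as specified in the proof below.

**Algorithm 5.1.**

1. Divide $Q$ into $D^d$ equal cubes. In each cube, let $J$ index its samples, and repeat the following until $J$ is empty.
   - Let $H$ be the orthogonal projection of $\mathbb R^J$ onto the value vectors of polynomials of degree at most $\beta$.
   - For all $i\in J$ with $H_{ii}\le2N_0/|J|$, set $\tilde\eta_i:=(Hy_J)_i$. Then remove these indices from $J$.
2. Let $\hat g\in\mathcal F$ minimize $\|g\|^2/G^2+\sum_i\big(|g(x_i)-\tilde\eta_i|-2c_1\varepsilon\big)_+^2$.
3. Return a solution $h$ of (2.1) for $I=\{i:y_i\hat g(x_i)\ge\varepsilon\}$.

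Step 1 consists of at most $m$ least-squares fits. Steps 2 and 3 are convex quadratic programs in $O(m)$ variables.

**Theorem 5.2.** *Under the assumptions of Theorem 4.4, Algorithm 5.1 returns a local minimizer of (1.1). It satisfies (4.1) with probability at least $1-3m^{-2}$.*

*Proof.* Since $\operatorname{tr}H\le N_0$, each round of Step 1 removes at least half of $J$. A removed index satisfies
$$\sum_j|H_{ij}|\le\sqrt{|J|H_{ii}}\le\sqrt{2N_0}.$$
On each cube, $\eta$ is within $c\varepsilon$ of a Taylor polynomial, which $H$ reproduces. So for $c_1$ large enough,
$$|\tilde\eta_i-\eta(x_i)|\le c_1\varepsilon+|\zeta_i|,\qquad\zeta_i:=\sum_jH_{ij}\big(y_j-\eta(x_j)\big).$$

The matrices $H$ depend only on the inputs. By Hoeffding's inequality, $\zeta_i^2\le8H_{ii}\log m$ for all $i$ with probability at least $1-m^{-2}$. Summing over rounds and cubes gives
$$Z:=1+\sum_i\zeta_i^2\le cD^d\log^2m.$$
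The function of Lemma 4.3 has value at most $Z$ in Step 2. Therefore $\|\hat g\|\le G\sqrt Z$, and there are $e_i\ge0$ with
$$|\hat g(x_i)-\eta(x_i)|\le3c_1\varepsilon+e_i,\qquad\sum_ie_i^2\le4Z.$$

The function $2\hat g/\varepsilon$ is feasible in Step 3. By Lemma 2.1, $h$ is a local minimizer, and $\|w\|\le2G\sqrt Z/\varepsilon\le\sqrt{Cm}$. So (4.2) gives the first bound in (4.1), and $h\in\mathcal H_s$.

Put $c_2:=6c_1+2$ and
$$\ell_h:=|\eta|\,\mathbf 1\{y\eta\ge c_2\varepsilon,\ y\ne\operatorname{sgn}h\}.$$
If $\ell_h(x_i,y_i)>0$, then $i\notin I$. This forces $e_i\ge|\eta(x_i)|/2\ge\varepsilon$, so $\ell_h(x_i,y_i)\le2e_i^2/\varepsilon$. Hence
$$P_m\ell_h\le\frac{8Z}{m\varepsilon}\le c\varepsilon^{1+q}\log^2m.$$
Since $\ell_h^2\le\ell_h$, Lemma 4.1 gives $P\ell_h\le2P_m\ell_h+c\Delta$. Finally, $y=\operatorname{sgn}\eta(x)$ has conditional probability at least $1/2$. Therefore $\mathcal E(h)\le2P\ell_h+A(c_2\varepsilon)^{1+q}$, which gives the second bound. $\square$

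## 6 Conclusion

We have shown that the $\ell_0$-norm hinge loss avoids the linear growth in the number of support vectors that occurs with the standard convex losses. For analytic kernels and bounded input densities, the unmodified model has polylogarithmically many. With perturbed margins, a log-determinant bounds their number for every kernel and data set. Up to logarithmic factors, the Gaussian $\ell_0$-KSVM is optimal in both risk and sparsity.

Two questions remain open. The first is the exact exponent of $\log m$ for unit margins, which lies between $d$ and $2d$. The second is whether the local minimizers found by ADMM, which are sparse by Remark 2.3 and Theorem 3.3, are also consistent.

## Appendix A. Proof of Lemma 3.2

Let $\Omega:=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<r_0/\sqrt d\}$. Let $\chi$ map $\Omega$ conformally onto the unit disc, with $\chi(0)=0$. Choose $a<a'<1$ such that $|\chi|\le a$ on $[0,1]$. For $v\in Q$, define $U$ on the disc by
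$$U(\chi(t))=g\big(x_0+t(v-x_0)\big).$$
Then $|U|\le M$ and $|U(0)|\ge1$.

By Jensen's formula, $U$ has $J\le\log M/\log(1/a')$ zeros in $|z|\le a'$. Write $U=pU_1$, where $p$ is the monic polynomial with these zeros. Then $|U_1(0)|\ge1$, and the maximum principle gives
$$|U_1|\le M_1:=M(1-a')^{-J}\le M^c.$$
Apply Harnack's inequality to $\log(M_1/|U_1|)$ on $|z|<a'$. It gives $|U_1|\ge M^{-c_3}$ on $|z|\le a$. We take $c_3$ so large that also $J\le c_3\log M$.

If $\tau M^{c_3}\ge1$, the lemma is trivial for large $c$. Otherwise, let $t\in[0,1]$ satisfy $|U(\chi(t))|\le\tau$. Then $|p(\chi(t))|\le\tau M^{c_3}<1$. So $J\ge1$, and the distance from $\chi(t)$ to some zero of $p$ is at most
$$(\tau M^{c_3})^{1/J}\le e\,\tau^{1/(c_3\log M)}.$$
Since $\chi$ is bi-Lipschitz on $[0,1]$, these $t$ form a set of length at most $c\log M\cdot\tau^{1/(c_3\log M)}$. Let $v$ range over the boundary of $Q$ and integrate in polar coordinates about $x_0$. The volume in question is at most $d$ times this bound. $\square$

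## Appendix B. Proof of Proposition 3.7

*(i)* Take $k$ blocks of $n$ samples, and let half of the blocks carry each label. Let $e_0,\dots,e_k$ be orthonormal and put $\kappa^2:=k^{1-\nu}/2$. Give a sample with label $y$ in block $j$ the feature vector $y(2e_0/R+\kappa e_j)$, which has norm at most $1$. The nonzero eigenvalues of $\mathbf K$ are $4m/R^2+n\kappa^2\le m$ and, with multiplicity $k-1$, $n\kappa^2=mk^{-\nu}/2$.

The point $(Re_0,0)$ satisfies all constraints. Since $C>R^2$, the global minimizer also satisfies all of them, and $\|w\|\le R$. Averaging the constraints cancels $b$ and gives
$$\|w\|^2\ge\big(4/R^2+\kappa^2/k\big)^{-1}\ge R^2/5.$$
By (2.2) and (2.3), the multipliers of the positive samples sum to at least $R^2/20$.

Let $\mu_j$ be the total multiplier of a positive block $j$. On that block, $h=v+\kappa^2\mu_j$, where $v$ does not depend on $j$. Call a positive block *high* if it contains a margin of at least $1+\sigma-2\sigma/n$. Each positive block is high with probability at least $1-e^{-2}$. By Hoeffding's inequality, at least $k/4$ are high with probability at least $1-e^{-k/8}$.

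Suppose that a high block had $\mu_j=0$. Then $v\ge1+\sigma-2\sigma/n$, so by (2.2) every positive block has total multiplier at most $2\sigma/(n\kappa^2)$. The sum is at most $2\sigma k^{1+\nu}/m<R^2/20$, a contradiction. So every high block contains a support vector.

*(ii)* Let $n$ be even. Give the grid $\{\frac1{2n},\frac3{2n},\dots,\frac{2n-1}{2n}\}^d$ checkerboard labels $y$, and let $W$ be the inverse of its kernel matrix. The one-dimensional Gaussian kernel is strictly totally positive [21], and $W$ is a Kronecker power. Hence $y_iy_jW_{ij}>0$, and $y_i(Wy)_i\ge W_{ii}\ge1$.

Reflection in one coordinate gives $\mathbf 1^\top Wy=0$. Also $\mathbf 1^\top W\mathbf 1\ge1$, because the kernel matrix has norm at most $n^d$.

The entry $W_{ii}$ is the least squared norm of a function that equals $1$ at node $i$ and $0$ at the other nodes. Use a multiple of $e^{-\|x\|^2}$ times the Lagrange polynomial, with the monomial norms from Lemma 4.3. This gives $W_{ii}\le n^{cn}$, and hence $\|W\|\le n^{cn}$.

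Take $n\sim c_4\log m/\log\log m$ with $c_4$ small. With probability tending to one, every node has a sample point within distance $m^{-1/(2d)}$. Label these points like their nodes. Let $W'$ be the inverse of their kernel matrix, put $u:=(y_i\theta_i)_i$, and define
$$b:=\frac{\mathbf 1^\top W'u}{\mathbf 1^\top W'\mathbf 1},\qquad v:=W'(u-b\mathbf 1).$$
By the bounds above, $(b,v)$ differs from $(0,Wy)$ by at most $n^{cn}m^{-1/(2d)}<1/2$. So the numbers $\alpha_i=y_iv_i$ are positive and satisfy the KKT conditions of (2.1) on these $n^d$ points. By (2.3), $\|w\|^2\le n^{cn}\le m$. Lemma 2.1 completes the proof. $\square$

## Appendix C. Proof of Proposition 4.5

For an integer $n$, put $N:=n^d$ and $\epsilon:=n^{-\beta}/2$. Let $z_1,\dots,z_N$ enumerate $\{0,\frac1{2n},\dots,\frac{n-1}{2n}\}^d$. Spread mass $\epsilon^q$ uniformly over the cubes $z_j+[0,\frac1{4n}]^d$, and spread the remaining mass uniformly over $[\frac34,1]^d$. The density is at most $4^d$.

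For $\omega\in\{-1,1\}^N$, let $\eta=\epsilon\omega_j$ on the $j$th small cube and $\eta=1$ on $[\frac34,1]^d$. Extending $\eta$ by smooth bumps gives a law in $\mathcal P$. For $u$ uniform on $[0,\frac1{4n}]^d$,
$$\mathcal E(h)\ge\frac{\epsilon^{1+q}}N\ \mathbb E_u\,\#\{j:\operatorname{sgn}h(z_j+u)\ne\omega_j\}.\tag{C.1}$$

*(i)* Changing one $\omega_j$ changes the law of the sample by Kullback–Leibler divergence at most $cm\epsilon^{2+q}/N$. This is at most $1$ for a suitable $n\asymp m^{1/(\beta(2+q)+d)}$. Assouad's lemma and (C.1) give $\mathbb E\,\mathcal E(h)\ge c\epsilon^{1+q}$ for some $\omega$.

*(ii)* Draw $\omega$ uniformly. It is independent of the inputs, so we may fix the inputs and $u$. For each $S$, the permitted functions form a linear space of dimension at most $s+1$. By Sauer's lemma, all $S$ together produce at most $(m+1)^s(N+1)^{s+1}$ sign vectors on the points $z_j+u$.

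Each such vector is within Hamming distance $N/4$ of $\omega$ with probability at most $e^{-N/8}$. For a suitable $N\asymp s\log m$, none of them is, with probability at least $1/2$. Then (C.1) gives $\mathbb E\,\mathcal E(h)\ge\epsilon^{1+q}/8$ for some $\omega$. $\square$
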